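\documentclass[10pt,twocolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{{\bf A}}
\newcommand{\C}{{\bf C}}
\newcommand{\M}{{\bf M}}
\newcommand{\K}{{\bf K}}
\newcommand{\V}{{\bf V}}
\newcommand{\x}{{\bf x}}
\newcommand{\ba}{{\bf a}}
\newcommand{\be}{{\bf e}}
\newcommand{\bp}{{\bf p}}
\newcommand{\by}{{\bf y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\done}{\hfill\rule{1.2ex}{1.2ex}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Blind Separation When All Sources Move: Exact Thresholds for Mixtures Separable by Time-Invariant Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
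\maketitle

\begin{abstract}
Block deflation separates a time-varying mixture by alternating time-invariant beamformers with block-wise least-squares subtractions. When the sources move within subspaces in general position, it tolerates only one moving source. We ask what the same two operations achieve in an arbitrary fixed network, and whether that network can be found blindly. For generic motion, both questions have exact answers in terms of Landau's inequalities for tournament scores. In particular, $d$ sources observed by $d$ sensors, each moving in its own unknown $m$-dimensional subspace, can be separated from the block covariances if and only if $m\le d/2$. The sources may be Gaussian, and they are recovered in the same order in all blocks. We determine the required number of blocks to within one: with $T^*=\lceil 2m(d-m)/(d+1-2m)\rceil$, there is a continuum of false solutions below $T^*$ and none above $T^*$. For $m$ up to about $\sqrt d/2$, a blind algorithm that uses only linear algebra is given. All results hold for real and complex signals.
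\end{abstract}

\begin{IEEEkeywords}
Blind Source Separation, Moving Sources, Block Deflation, Identifiability, Second-Order Statistics
\end{IEEEkeywords}

\section{Introduction}
Determined Blind Source Separation (BSS) recovers $d$ unknown signals from their linear mixtures recorded by $d$ sensors \cite{comon}. When the sources move, the record is commonly cut into $T$ blocks, within which the mixing is regarded as fixed:
\begin{equation}\label{eq:model}
\x^t=\A^t{\bf s}^t,\qquad t=1,\dots,T.
\end{equation}
The $i$th column $\ba_i^t$ of the nonsingular matrix $\A^t$ is the mixing vector of source $i$. If the blocks are processed separately, the outputs come in a different order in each block, and Gaussian sources with independent, identically distributed samples cannot be separated at all.

The Constant Separating Vector (CSV) model ties the blocks together by requiring one beamformer to extract the desired source from all of them \cite{csv,crlb}. Koldovsk\'y et al.\ \cite{diva} extended it to several sources through {\em block deflation}. A time-invariant beamformer extracts one source, this source is subtracted from each block by least squares, and the step is repeated. Later work has added new algorithms \cite{jansky}, source variances that change inside the blocks \cite{double1,double2}, and motion of the desired source along a segment \cite{cvx}. The last two extensions can make a Gaussian source identifiable.

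These models share a restriction. A constant separating vector must cancel every interfering source at all of its positions. If the sources move within subspaces in general position, all interferers must therefore be static. The methods of \cite{yeredor,weisman} let every source move, but they prescribe a linear or periodic dependence of $\A^t$ on time.

It is observed in \cite{diva} that the filters produced by block deflation depend on $t$, although all adjustable coefficients are constant. The dependence enters through the subtractions. This suggests the question studied here: {\em how much motion can be handled by time-invariant beamformers and block-wise subtractions, if there may be more stages than sources?}

A small example shows that something is gained. Write
\begin{equation}\label{eq:ls}
y\ominus u=y-\frac{{\rm E}[yu^*]}{{\rm E}[|u|^2]}\,u
\end{equation}
for the least-squares subtraction within a block, and let
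\[
\A^t=\begin{pmatrix} *&*&0\\ *&*&0\\ *&0&*\end{pmatrix},
\]
where the starred entries change freely with $t$. No source has a constant separating vector. However, $x_1,x_2$ span the same space as $s_1,s_2$, so the fixed scheme
\[
y_3=(x_3\ominus x_1)\ominus(x_2\ominus x_1),\quad y_1=x_3-y_3,\quad y_2=x_1\ominus y_1
\]
returns a multiple of $s_i$ as $y_i$ for generic values of the entries.

We make two contributions. First, we show that such networks realize every beamformer that is a homogeneous polynomial in the block covariance, and we determine exactly which generic motions they can separate. Second, we solve the blind problem, in which the subspaces of motion are unknown. We give a necessary and sufficient condition for the absence of false solutions. For subspaces of equal dimension $m$, we also find the required number of blocks to within one. All $d$ sources may then move at once if and only if $m\le d/2$. For example, six blocks suffice for any number $d\ge7$ of sources moving in planes, and four do not. A polynomial-time algorithm covers $m$ up to about $\sqrt d/2$.

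Two special cases have been studied before. The case $m=1$ is the separation of static sources with varying powers \cite{pham}. With one block and {\em known} subspaces, we obtain the identification problem for structural vector autoregressions. Rubio-Ram\'irez, Waggoner and Zha \cite{rwz} characterized the exactly identified models, which have $0,1,\dots,d-1$ restrictions on the columns as in the example above. They also gave a sufficient rank condition for global identification. Both conditions require one column to be known up to scale, that is, a static source at a known position. To our knowledge, no identifiability threshold has been established for unknown subspaces with unrestricted motion inside them.

Several ideas in the proofs come from other fields. Certifying uniqueness by the rank of a normal vector is the stress-matrix method of rigidity theory \cite{connelly,ght}. The curvature argument in Lemma~\ref{lem:blind} has counterparts for tensor decompositions \cite{co} and unlabeled rigidity \cite{gtt}. The count in which each block removes one dimension of alternatives follows \cite{sontag}. The algorithm adapts the detection of rank-one matrices in \cite{foobi} and the vector space decomposition of \cite{gks}.

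Section~II defines the mixtures and the networks. Section~III treats separation by networks and gives the algorithm. Section~IV analyzes blind identifiability, Section~V contains examples, and Section~VI concludes. The proofs are in the appendices.

\subsection*{Nomenclature and conventions}
Signals take values in $\F=\mathbb R$ or $\mathbb C$, with $\beta=1$ or $2$, respectively, and $d\ge2$. The unit vectors are $\be_i$, and $\adj$ is the adjugate. The real space $\cH$ of Hermitian $d\times d$ matrices carries the trace inner product. A polynomial in $\C\in\cH$ means a polynomial in the real and imaginary parts of its entries. Dimensions of subspaces of $\F^d$ and $\F^T$ are taken over $\F$; all other dimensions are real. A {\em phase} is a scalar of modulus one. The index $t$ is dropped when a single block is considered.

\section{Problem Formulation}
The sources in \eqref{eq:model} have zero means and are uncorrelated. Their powers may depend on $t$ and are absorbed into the mixing vectors. The covariance of block $t$ is thus
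\[
\C^t=\Phi(\A^t),\qquad \Phi(\A)=\A\A^H.
\]
We work with exact covariances, which corresponds to long blocks.

Source $i$ has a {\em motion space} $V_i\subseteq\F^d$ of dimension $m_i\ge1$, which contains $\ba_i^t$ for all $t$. A static source has $m_i=1$. A real-valued source that moves along a segment with varying power has $m_i=2$. We write $\V_i$ for a basis matrix of $V_i$. The tuples $V=(V_1,\dots,V_d)$ with the given dimensions form a product $\cG$ of Grassmann manifolds, and we put
\[
\cA_V=\{\A:\ \ba_i\in V_i\text{ for all }i\}.
\]
A {\em mixture} consists of $V\in\cG$ and nonsingular $\A^1,\dots,\A^T\in\cA_V$. ``Almost every'' (a.e.) refers to the uniform measure on $\cG$ and the Lebesgue measure on $\cA_V$. It covers any random motion and powers with a joint density, however small their variation.

A {\em network} is a finite list of scalar signals that starts with $x_1,\dots,x_d$. Each further signal is either
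\begin{itemize}
\item a linear combination of earlier signals with coefficients independent of $t$, or
\item $y\ominus u$ for earlier signals $y,u$, where $y\ominus0=y$.
\end{itemize}
Any $d$ of its signals can be written as ${\bf W}(\C)\x$. We say that a rule ${\bf W}(\cdot)$, realized by a network or not, {\em separates} $\A$ if ${\bf W}(\A\A^H)\A$ is diagonal and nonsingular.

In the blind problem, only the dimensions $m_i$ and the covariances $\C^t$ are given. A mixture $(\tilde V,\tilde\A^1,\dots,\tilde\A^T)$ with these dimensions and covariances is a {\em false solution} unless
\begin{equation}\label{eq:true}
\tilde\A^t=\A^t\boldsymbol\Pi{\bf D}^t,\qquad t=1,\dots,T,
\end{equation}
with diagonal matrices of phases ${\bf D}^t$ and {\em one} permutation matrix $\boldsymbol\Pi$. Thus a change of order between blocks counts as a false solution. For (circular) Gaussian sources with independent samples, a false solution has the same distribution of data as the true mixture.

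Number the sources so that the codimensions $c_i=d-m_i$ satisfy $c_1\le\dots\le c_d$, and define
\begin{equation}
\Delta_j=c_1+\dots+c_j-\binom j2 .
\end{equation}
The answers are expressed by two conditions:
\begin{enumerate}
\item[(L1)] For every $j$, either $\Delta_j>0$ or $(c_1,\dots,c_j)=(0,1,\dots,j-1)$.
\item[(L2)] $\Delta_j>0$ for every $j\ge2$.
\end{enumerate}
Clearly (L2) implies (L1). The inequalities $\Delta_j\ge0$, with equality for $j=d$, are Landau's characterization of the score sequences of tournaments \cite{landau}. If all $m_i=m$, then $\Delta_j=j(2d-2m-j+1)/2$, and each of (L1) and (L2) is equivalent to $m\le d/2$.

\section{Proposed Separation Scheme}
\subsection{What a network can compute}
By \eqref{eq:ls}, the beamformer behind any signal of a network agrees, for a.e.\ $\C$, with a homogeneous rational function of $\C$. Up to scale, this is the only restriction.

\begin{proposition}\label{prop:net}
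Let $\bp(\C)\in\F^d$ be a homogeneous polynomial. There is a network whose output is $\mu(\C)\,\bp(\C)^H\x$, with $\mu(\C)>0$, for every positive definite $\C$.
\end{proposition}
\noindent{\em Proof:} Given in Appendix~A.

\subsection{Which motions can be separated}
\begin{proposition}\label{prop:sep}
(a) If (L1) holds, then for a.e.\ $V$ there is a network that separates a.e.\ $\A\in\cA_V$.

(b) If (L1) fails, then for no $V$ is there a rule ${\bf W}(\C)$, of any kind, that separates a.e.\ $\A\in\cA_V$.
\end{proposition}
\noindent{\em Proof:} Given in Appendix~B.

The network depends only on $V$, so it serves any number of blocks. Under (L2), it is built from one polynomial $f$ that vanishes on all admissible covariances. The current mixing vector of source $i$ is $\V_i\by$, where $\by$ spans the kernel of $\V_i^H\nabla f(\C)\V_i$. The network then forms the minimum power beamformer steered in this direction.

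\subsection{Blind algorithm}
For small motion spaces, the separator can be computed from the covariances by linear algebra. Let $\cL_i$ be the space of Hermitian matrices with range in $V_i$. Its dimension is $m_i+\beta\binom{m_i}2$. The tensor ${\bf z}\otimes{\bf H}$ has entries $z_pH_{qr}$. We call a tensor {\em symmetric} if it is symmetric in its first two indices.

\begin{enumerate}
\item Find a basis ${\bf H}_1,\dots,{\bf H}_L$ of the real span $\cL$ of $\C^1,\dots,\C^T$.
\item Find the space $\mathcal Z$ of symmetric tensors of the form $\sum_l{\bf z}_l\otimes{\bf H}_l$, where ${\bf z}_l\in\F^d$.
\item Find the space $\mathcal E$ of real-linear operators $Q$ on $\cL$ for which $\sum_l{\bf z}_l\otimes{\bf H}_l\in\mathcal Z$ implies $\sum_l{\bf z}_l\otimes Q({\bf H}_l)\in\mathcal Z$.
\item Draw $Q$ from a density on $\mathcal E$ and return its spectral projectors $\Lambda_i$.
\end{enumerate}
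Steps 2 and 3 are homogeneous linear systems of size polynomial in $d$.

\begin{proposition}\label{prop:alg}
Let $2m_i\lceil\sqrt d\,\rceil\le d$ for all $i$, and let $T\ge\sum_i\dim\cL_i$. For a.e.\ mixture, with probability one, the algorithm returns $d$ projectors. After one renumbering, they satisfy $\Lambda_i(\A\A^H)=\ba_i\ba_i^H$ for all $\A\in\cA_V$. Consequently,
\begin{equation}\label{eq:image}
\Lambda_i(\C^t)(\C^t)^{-1}\x^t=\ba_i^ts_i^t\qquad\text{for all }i,t.
\end{equation}
\end{proposition}
\noindent{\em Proof:} Given in Appendix~C.

\subsection{Relationship to block deflation}
Suppose that block deflation separates all $d$ sources, which is condition (C2) of \cite{diva}. Then there are constant vectors ${\bf w}_i$ with ${\bf w}_i^H\ba_i^t\neq0$ and ${\bf w}_i^H\ba_j^t=0$ for $j>i$. Hence $\ba_j^t$ lies in $V_j=\{{\bf w}_1,\dots,{\bf w}_{j-1}\}^\perp$. That model therefore corresponds to {\em nested} motion spaces with $c_j=j-1$. It lies on the boundary of (L1), since all $\Delta_j$ vanish.

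For generic spaces, a constant separating vector for source $i$ must be orthogonal to $\sum_{j\ne i}V_j$. This requires $\sum_{j\ne i}m_j\le d-1$, so only source $i$ may move. By Proposition~\ref{prop:sep}, further stages raise the number of moving sources from one to $d$ as soon as $d\ge4$.

\section{Identifiability Analysis}
We now turn to unknown motion spaces of arbitrary dimensions. Blindness excludes only the boundary cases of (L1).

\begin{proposition}\label{prop:blind}
(a) If (L2) holds and $T>\beta\sum_im_ic_i$, then a.e.\ mixture has no false solution.

(b) If (L2) fails, then for every $T$, a.e.\ mixture has false solutions.
\end{proposition}
\noindent{\em Proof:} Given in Appendix~D.

The proof of (a) also shows that the covariances determine $V$ up to order. They thus determine a network of Proposition~\ref{prop:sep}, which separates later blocks as well.

For equal dimensions, the condition $m\le d/2$ says that two generic motion spaces meet only in the origin. Koldovsk\'y et al.\ \cite{diva} suggested, on the basis of experiments, that the motion space of a source should not be crossed by the other sources. For generic spaces of equal dimension, pairwise non-intersection is exactly what is needed, provided that the separator may have more stages.

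The bound on $T$ in Proposition~\ref{prop:blind} is crude. For equal dimensions, the motion spaces have $\beta dm(d-m)$ unknown parameters, and each block has $\beta\Delta_d$ more equations than unknowns. The ratio of these numbers, rounded up, is
\begin{equation}\label{eq:Tstar}
T^*=\left\lceil\frac{2m(d-m)}{d+1-2m}\right\rceil .
\end{equation}
This count gives the true threshold for every admissible $d$ and $m$.

\begin{proposition}\label{prop:blocks}
Let $m_1=\dots=m_d=m\le d/2$. Counted up to phases, the false solutions of a.e.\ mixture form
\begin{enumerate}
\item[(a)] a continuum if $T<T^*$;
\item[(b)] a finite, possibly empty, set if $T=T^*$;
\item[(c)] the empty set if $T>T^*$.
\end{enumerate}
\end{proposition}
\noindent{\em Proof:} Given in Appendix~E.

For $m=1$ we get $T^*=2$, in agreement with the joint diagonalization of two covariance matrices. For $m\ge2$ and $d\ge2m^2-1$ we get $T^*=2m+1$, independently of the number of sources.

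\section{Examples}
Table~\ref{tab} evaluates the criteria for generic motion spaces. Its first row has the dimensions of the introductory example of \cite{diva}, and its second row has those of our example in Section~I.

\begin{table}[ht]
\caption{Existence of a constant separating vector, separability by a network, and blind identifiability from covariances.}
\label{tab}
\centering
\begin{tabular}{|l|l|c|c|c|}
\hline
$(m_i)$ & $(\Delta_j)$ & CSV & Network & Blind\\
\hline
$2,1,1,1,1$ & $3,6,8,9,9$ & yes & yes & yes\\
$3,2,1$ & $0,0,0$ & no & yes & no\\
$2,2,1$ & $1,1,1$ & no & yes & yes\\
$2,2,2$ & $1,1,0$ & no & no & no\\
$2,2,2,2$ & $2,3,3,2$ & no & yes & yes\\
$4,4,4,1,1$ & $1,1,0,1,1$ & no & no & no\\
\hline
\end{tabular}
\end{table}

Three sources moving in planes cannot be separated from covariances, whereas four can, with $T^*=8$. For planes, $T^*=6$ when $d=5$ or $6$, and $T^*=5$ when $d\ge7$. In the last row, the equations outnumber the unknowns and no $\Delta_j$ is negative. Separation still fails, because the first three sources admit a second factorization by the parity argument of Appendix~B.

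\section{Conclusions}
For generic motion spaces, the two operations of block deflation separate everything that can be separated by any function of the block covariance. The limit is (L1) for known spaces and (L2) for unknown ones. For equal dimensions, one block beyond the parameter count removes all false solutions.

We have not decided whether the solution is already unique at $T=T^*$. The networks of Proposition~\ref{prop:sep} may be very large, and we know no polynomial-time method when $m$ is between the orders $\sqrt d$ and $d$. The positive results concern generic mixtures, so special array geometries or exactly constant powers need a separate analysis. Accuracy with sample covariances has not been studied here, analytically or numerically.

\section*{Appendix A: Proof of Proposition~\ref{prop:net}}
Write $\|u\|^2={\rm E}[|u|^2]$. If a network computes $u$, and $u\ne0$ for every positive definite $\C$, then it can apply the linear projector $P_uy=y-(y\ominus u)$ to any computed signal.

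Let $\mathcal R$ be the set of functions $\lambda(\C)$ such that $\lambda P_{x_1}$ is a linear combination, with constant coefficients, of products of such projectors. Since $P_{x_1}^2=P_{x_1}$, it is an algebra containing the constants. For $\lambda\in\mathcal R$, the signal $\lambda x_1$ is computable. Let $\mathcal Q$ consist of the quotients $\lambda/\lambda'$ with $\lambda,\lambda'\in\mathcal R$ and $\lambda'>0$ everywhere. It is an algebra that contains the reciprocals of its positive elements.

We have $P_{x_1}P_uP_{x_1}=\rho(u)P_{x_1}$, so
\[
\rho(u)=\frac{|{\rm E}[ux_1^*]|^2}{\|u\|^2\|x_1\|^2}\in\mathcal R.
\]
Let $v={\bf b}^H\x$ for a constant ${\bf b}\notin\F\be_1$, and let $v'=v\ominus x_1\neq0$. Then
\[
\rho(x_1+v')=\frac{C_{11}}{C_{11}+\|v'\|^2},\qquad 1-\rho(v)=\frac{\|v'\|^2}{\|v\|^2},
\]
and both quantities are positive. Therefore
\[
\frac{{\bf b}^H\C{\bf b}}{C_{11}}=\frac{\rho(x_1+v')^{-1}-1}{1-\rho(v)}\in\mathcal Q.
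\]
By polarization, the real and imaginary parts of all $C_{jl}/C_{11}$ belong to $\mathcal Q$.

Let $r$ be the degree of $\bp$, and put $x_j'=x_j\ominus x_1=x_j-(C_{j1}/C_{11})x_1$. It follows that
\[
C_{11}^{-r}\,\bp^H\x=\lambda_1x_1+\sum_{j\ge2}\lambda_jx_j',\qquad\lambda_j\in\mathcal Q.
\]
With $\rho_j=\rho(x_1+x_j')>0$, we have $P_{x_j'}P_{x_1+x_j'}x_1=\rho_jx_j'$. Let $\lambda\in\mathcal R$ be a positive common denominator of $\lambda_1$ and all $\lambda_j/\rho_j$. A network computes $\lambda\lambda_1x_1$ and $(\lambda\lambda_j/\rho_j)x_1$, maps the latter signals to $\lambda\lambda_jx_j'$, and adds the results. This gives the claim with $\mu=\lambda C_{11}^{-r}$.\done

\section*{Appendix B: Proof of Proposition~\ref{prop:sep}}
\subsection*{Preliminaries}
We use the following standard facts of real algebraic geometry \cite{bcr}.
\begin{itemize}
\item A semialgebraic subset of a manifold is null if and only if it has smaller dimension, or equivalently no interior.
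\item Dimension is unchanged by Zariski closure and is not increased by semialgebraic maps. If all fibers of such a map have dimension $r$, the domain has dimension $r$ plus that of the image.
\item The set on which a smooth semialgebraic map has rank at most $r$ has an image of dimension at most $r$.
\item A proper algebraic subset of an irreducible algebraic set $X$ has smaller dimension. Outside one such subset, that is, at the {\em smooth points}, the gradients of the polynomials vanishing on $X$ form a space of dimension ${\rm codim}\,X$. Its orthogonal complement is the tangent space.
\end{itemize}
We also use that a matrix depending rationally on parameters has its maximal rank almost everywhere.

Consider $\Phi$ on $\cA_V$. Its differential is $d\Phi_\A({\bf Y})={\bf Y}\A^H+\A{\bf Y}^H$. The orthogonal complement of its range is
\[
\cN(V,\A)=\{\M\in\cH:\ \V_i^H\M\ba_i={\bf 0}\text{ for all }i\}.
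\]
Since $\Phi$ ignores the phases of the columns, its rank is at most
\[
D=d+\beta\sum_i(m_i-1)=\dim\cH-\beta\Delta_d .
\]
The Zariski closure $X_V$ of $\Phi(\cA_V)$ thus has dimension at most $D$. It is irreducible, because $\cA_V$ is a linear space. If a polynomial $f$ vanishes on $X_V$, then differentiating $f\circ\Phi=0$ gives
\begin{equation}\label{eq:grad}
\nabla f(\A\A^H)\in\cN(V,\A)\quad\text{for every }\A\in\cA_V .
\end{equation}

\begin{lemma}\label{lem:normal}
Assume (L1), and let $k\ge0$ be the largest index with $(c_1,\dots,c_k)=(0,\dots,k-1)$. For a.e.\ $V$, the following statements hold.

(i) For a.e.\ $\A\in\cA_V$ and all $i\le k$, we have $V_i\cap\spn(\ba_1,\dots,\ba_i)=\F\ba_i$.

(ii) If $k<d$, there is a homogeneous real polynomial $f$ vanishing on $X_V$ with the following properties. For a.e.\ $\A\in\cA_V$, the rank of $d\Phi_\A$ is $D$, and $\M=\nabla f(\A\A^H)$ satisfies
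\begin{equation}\label{eq:rank}
\rank(\V_i^H\M\V_i)=m_i-1
\end{equation}
for all $i>k$. If $k=1$, then \eqref{eq:rank} also holds for $i=1$.
\end{lemma}

{\em Proof:} Let $\cG_0$ be the set of tuples with $\be_i\in V_i$ for all $i$. The map $(V,\A)\mapsto(\A^{-1}V,\A)$ is a diffeomorphism from the pairs with nonsingular $\A\in\cA_V$ onto $\cG_0\times GL_d(\F)$. The congruence $\M\mapsto\A^H\M\A$ identifies $\cN(V,\A)$ with $\cN(\A^{-1}V,{\bf I})$ and preserves the ranks in \eqref{eq:rank}. By Fubini's theorem, Steps 1--3 may therefore be carried out for $\A={\bf I}$ and a.e.\ $V\in\cG_0$. Every $\M\in\cN=\cN(V,{\bf I})$ has zero diagonal, and $\dim\cN\ge\beta\Delta_d$.

{\em Step 1.} For $i\le k$ we have $m_i=d-i+1$, so generically
\[
V_i\oplus\spn(\be_1,\dots,\be_{i-1})=\F^d .
\]
This gives (i). If the first $i-1$ columns of $\M\in\cN$ vanish, then $\M\be_i$ is orthogonal to both summands. By induction, the first $k$ columns vanish.

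From now on let $k<d$. Then $\Delta_j>0$ for all $j>k$. In particular $k+1\le c_{k+1}\le d-1$. Hence $d-k\ge2$, and $m_i\le d-k-1$ for $i>k$.

{\em Step 2.} For $R\supseteq\{1,\dots,k\}$, let $\mathcal I_R$ be the set of pairs $(V,\M)$ with $\M\in\cN$ whose zero columns are exactly those in $R$. Such matrices lie in a space of dimension $\beta\binom{d-|R|}2$. Given $\M$ and $i\notin R$, the space $V_i$ must lie in the hyperplane $(\M\be_i)^\perp$, which contains $\be_i$. This condition has codimension $\beta(m_i-1)$. Thus $\dim\mathcal I_R-\dim\cG_0$ is at most $\beta$ times
\begin{align*}
\binom{d-|R|}2-\sum_{i\notin R}(m_i-1)&=\Delta_d-\sum_{i\in R}c_i+\binom{|R|}2\\
&\le\Delta_d-\Delta_{|R|},
\end{align*}
where $\Delta_0=0$. It follows that $\dim\cN=\beta\Delta_d$ for a.e.\ $V$, so $d\Phi$ has rank $D$. Moreover, each $\mathcal I_R$ with $|R|>k$ has dimension less than $\dim\cG_0+\beta\Delta_d$.

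{\em Step 3.} Let $R=\{1,\dots,k\}$. Since $d-k\ge2$, there are nonsingular Hermitian matrices of order $d-k$ with zero diagonal; take all other entries equal to one. So a.e.\ $\M$ with the zero columns $R$ has rank $d-k$.

For such an $\M$ and $i>k$, restrict its Hermitian form to $(\M\be_i)^\perp$. The kernel of the restriction is $\F\be_i+\ker\M$, so its rank is $d-k-2\ge m_i-1$. Diagonalizing the restriction shows that \eqref{eq:rank} holds for some $V_i$ with $\be_i\in V_i\subseteq(\M\be_i)^\perp$. It then holds for a.e.\ such $V_i$.

Hence, over all $R\supseteq\{1,\dots,k\}$, the pairs that violate $\rank\M=d-k$, or \eqref{eq:rank} for some $i>k$, have dimension less than $\dim\cG_0+\beta\Delta_d$. For a.e.\ $V$ they cannot fill $\cN$, so some $\M\in\cN$ has all these ranks. If $k=1$, then $\rank\M=d-1$ is \eqref{eq:rank} for $i=1$.

{\em Step 4.} Return to $\cG$, and fix $V$ for which the above conclusions hold at a.e.\ $\A$. Then $\dim X_V=D$. Choose such an $\A_0$ for which $\C_0=\Phi(\A_0)$ is a smooth point. By \eqref{eq:grad} and equality of dimensions, the matrix $\M$ of Step~3 equals $\nabla f(\C_0)$ for some $f$ vanishing on $X_V$.

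Since $X_V$ is a cone, the homogeneous parts of $f$ also vanish on it. Multiplying them by powers of ${\rm tr}\,\C/{\rm tr}\,\C_0$ makes $f$ homogeneous without changing $\nabla f(\C_0)$. By \eqref{eq:grad}, the ranks in \eqref{eq:rank} are the largest possible. They are attained at $\A_0$, and therefore at a.e.\ $\A$.\done

\subsection*{Part (a)}
We construct homogeneous polynomials $\hat\ba_i(\C)$ such that $\hat\ba_i(\A\A^H)$ is a nonzero multiple of $\ba_i$ for a.e.\ $\A$. Put $\bp_i=\adj(\C)\hat\ba_i$. Since $\ba_i^H\C^{-1}\x=s_i$, the signal $\bp_i^H\x$ is then a nonzero multiple of $s_i$, and Proposition~\ref{prop:net} supplies the network.

Write $\ba_i=\V_i\by_i$. For $i>k$, by \eqref{eq:grad} and \eqref{eq:rank}, the adjugate of $\V_i^H\nabla f(\C)\V_i$ is a nonzero multiple of $\by_i\by_i^H$. Let $\hat\ba_i$ be $\V_i$ times its first column.

Now take $i=k,k-1,\dots,1$. By Lemma~\ref{lem:normal}(i), the kernel of the $(d-i)\times(d-i+1)$ matrix $[\bp_{i+1},\dots,\bp_d]^H\V_i$ is spanned by $\by_i$. Let $\hat\ba_i$ be $\V_i$ times the vector of its signed maximal minors. For $i=d$, this means $\hat\ba_d=\V_d$.

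\subsection*{Part (b)}
We may assume that a.e.\ $\A\in\cA_V$ is nonsingular, since otherwise all are singular. Regard $\Phi$ as a map on the manifold of nonsingular $\A\in\cA_V$ modulo the phases of the columns. If a rule separates two matrices with the same covariance, they differ only by phases. It therefore suffices to find, outside any given null set, two distinct points with the same image.

{\em Case 1: $d\Phi$ is nowhere injective.} Near a.e.\ point, its rank is constant. In suitable coordinates, $\Phi$ is then a projection with fibers of positive dimension. Fubini's theorem gives the two points.

This case occurs whenever some $\Delta_j<0$. Indeed, let $\K$ be skew-Hermitian with zero diagonal, supported on the leading $j\times j$ block. It has $\beta\binom j2$ parameters, and $\A\K\in\cA_V$ imposes only $\beta(c_1+\dots+c_j)$ equations. A nonzero solution satisfies $d\Phi_\A(\A\K)={\bf 0}$ and is not a change of phases.

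{\em Case 2: $d\Phi$ is injective a.e.} Now all $\Delta_j\ge0$. Since (L1) fails, there is $j$ with $\Delta_j=0$ and $(c_1,\dots,c_j)\ne(0,\dots,j-1)$. Let $\cH_j$ be the connected manifold of positive semidefinite matrices of rank $j$. Define
\begin{equation}\label{eq:psi}
\Psi(V',\ba_1,\dots,\ba_j)=\Bigl(V',\sum_{i\le j}\ba_i\ba_i^H\Bigr)\in\cG\times\cH_j,
\end{equation}
where $V'\in\cG$, and the vectors $\ba_i\in V_i'$ are independent and taken modulo phases. Because $\Delta_j=0$, the domain and the target both have dimension
\[
\dim\cG+j+\beta\tbinom j2+\beta j(d-j).
\]
The map is proper, since the sum bounds the vectors and rank $j$ forces their independence. Hence all its regular values have the same number of preimages modulo two. Indeed, a transversal arc joining two regular values has a compact one-dimensional preimage, whose boundary has an even number of points.

This parity is even, because $\Psi$ is not onto. To see it, let $l\le j$ be the first index with $c_l\ne l-1$. From $\Delta_l\ge0$ we get $c_l\ge l$. Choose $V'_l,\dots,V'_j$ orthogonal to $\be_1,\dots,\be_l$. The leading $l\times l$ block of the sum in \eqref{eq:psi} then has rank at most $l-1$. So the sum never equals $\sum_{i\le j}\be_i\be_i^H$.

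For the given $V$, the restriction of $\Psi$ to $V'=V$ is a local diffeomorphism at some point. By Sard's theorem, its image contains a regular value, which is also regular for $\Psi$. This value has at least two preimages. The local inverses give a diffeomorphism between two disjoint open sets that preserves $\sum_{i\le j}\ba_i\ba_i^H$. Extend it by the identity on the other columns. The extension preserves $\Phi$ and null sets, which gives the two points.\done

\section*{Appendix C: Proof of Proposition~\ref{prop:alg}}
We first show that a.e.\ $V$ has the following property.
\begin{quote}
(P) If $Z_i\in\F^d\otimes\cL_i$ and $Z=\sum_iZ_i$ is symmetric, then every $Z_i$ is symmetric.
\end{quote}
The tuples of symmetric $Z_i$ form a space whose dimension does not depend on $V$. This space lies in the kernel of the map that antisymmetrizes the sum, and (P) says that it is the whole kernel. So (P) is a condition of maximal rank, and one example suffices. It passes to subspaces of the $V_i$, so we may assume that all $m_i$ equal their maximum $m$.

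Form $\lceil\sqrt d\,\rceil$ left groups and $\lceil\sqrt d\,\rceil$ right groups of $m$ coordinates each. Put any remaining coordinates in one further group. Assign to each source its own pair $(a,b)$ of a left and a right group. Let $V_i$ consist of the vectors that have equal parts in $a$ and $b$ and vanish elsewhere.

Partition tensors into blocks according to the groups. For each group $c$, the four blocks $Z_i[c,a,a]$, $Z_i[c,a,b]$, $Z_i[c,b,a]$, $Z_i[c,b,b]$ equal one tensor $Y_{i,c}$, and all other blocks of $Z_i$ vanish. In particular,
\[
Z[c,a,b]=Z[c,b,a]=Y_{i,c}.
\]
If $c\notin\{a,b\}$, then at least one of $\{c,b\}$ and $\{c,a\}$ is not a left--right pair. Thus $Z[a,c,b]=0$ or $Z[b,c,a]=0$, and symmetry gives $Y_{i,c}=0$. As this holds for all sources, $Z[a,b,b]=Y_{i,a}$. The block $Y_{i,a}=Z[a,a,b]$ is symmetric. The block $Y_{i,b}=Z[b,a,b]$ is the transpose of $Z[a,b,b]$ in the first two indices, so $Y_{i,b}=Y_{i,a}$. Hence $Z_i$ is symmetric, and (P) holds.

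Now assume (P). If $\sum_i{\bf H}_i={\bf 0}$ with ${\bf H}_i\in\cL_i$, then ${\bf z}\otimes{\bf H}_i$ is symmetric for every ${\bf z}$. The columns of ${\bf H}_i$ are then parallel to every nonzero ${\bf z}$, so ${\bf H}_i={\bf 0}$. The sum of the $\cL_i$ is therefore direct.

The matrices $\A\A^H$ span this sum, so each of its proper subspaces contains $\A\A^H$ only for a null set of $\A$. Hence Step~1 yields $\cL=\bigoplus_i\cL_i$ for a.e.\ mixture. By (P), the projectors $\Lambda_i$ onto the summands belong to $\mathcal E$.

Conversely, let $Q\in\mathcal E$ and ${\bf 0}\neq\ba\in V_i$. The tensor $\ba\otimes\ba\ba^H$ is symmetric, and hence so is $\ba\otimes Q(\ba\ba^H)$. The Hermitian matrix $Q(\ba\ba^H)$ thus has all columns parallel to $\ba$, so it equals $\lambda(\ba)\ba\ba^H$. The eigenvalue $\lambda(\ba)$ takes finitely many values and is continuous on the connected set of lines in $V_i$. It is therefore constant, and $Q$ is scalar on each $\cL_i$.

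Thus $\mathcal E=\spn(\Lambda_1,\dots,\Lambda_d)$, and a random element has $d$ distinct eigenvalues with probability one. Finally, $\ba_i^H\C^{-1}\x=s_i$ gives \eqref{eq:image}.\done

\section*{Appendix D: Proof of Proposition~\ref{prop:blind}}
\subsection*{Part (a)}
Under (L2) we have $k\le1$. Fix $V$ and $f$ as in Lemma~\ref{lem:normal}. For a.e.\ $\A$ and all $i$, the matrix $\M=\nabla f(\A\A^H)$ satisfies
\begin{equation}\label{eq:ker}
\{{\bf v}\in V_i:\ \V_i^H\M{\bf v}={\bf 0}\}=\F\ba_i .
\end{equation}
By \eqref{eq:grad}, any $\tilde\A\in\cA_V$ with the same covariance has its $i$th column in this set. So it equals $\A$ up to phases. Consequently, for a.e.\ mixture, every solution whose $\tilde V$ is a rearrangement of $V$ satisfies \eqref{eq:true}. It remains to exclude all other $\tilde V$, including nongeneric ones.

\begin{lemma}\label{lem:blind}
If $\tilde V\in\cG$ is not a rearrangement of $V$, then
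\[
\mathcal B(\tilde V)=\{\A\in\cA_V:\ \A\A^H\in\Phi(\cA_{\tilde V})\}
\]
is a null set.
\end{lemma}

{\em Proof:} Suppose not. Then this semialgebraic set has interior points, so $X_V\subseteq X_{\tilde V}$. The first set has dimension $D$, and the second is irreducible of dimension at most $D$. They are therefore equal, and $f\circ\Phi$ vanishes on $\cA_{\tilde V}$ as well.

The points of $\cA_{\tilde V}$ at which $\Phi$ has rank less than $D$ have an image of dimension less than $D$. The preimage in $\cA_V$ of any such set is null, since $\Phi$ has rank $D$ a.e.\ there. Thus, for a.e.\ $\A\in\mathcal B(\tilde V)$:
\begin{itemize}
\item \eqref{eq:ker} holds and $\C=\A\A^H$ is a smooth point of $X_V$;
\item $\C=\tilde\A\tilde\A^H$ for some $\tilde\A\in\cA_{\tilde V}$;
\item the differentials at $\A$ and $\tilde\A$ both have rank $D$.
\end{itemize}
The two differentials then have the same range, namely the tangent space $\mathcal T$ of $X_V$ at $\C$.

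Let $B$ be the Hessian form of $f$ at $\C$. Differentiating $f\circ\Phi=0$ twice gives
\begin{equation}\label{eq:hess}
B\bigl(d\Phi_\A({\bf U}),d\Phi_\A({\bf Y})\bigr)=-2\Re\sum_j{\bf u}_j^H\M\by_j
\end{equation}
for ${\bf U},{\bf Y}\in\cA_V$ with columns ${\bf u}_j,\by_j$. The same identity holds at $\tilde\A$ for ${\bf U},{\bf Y}\in\cA_{\tilde V}$. There, let ${\bf Y}$ have the single nonzero column $\by_i=\tilde\ba_i/2$. The right-hand side vanishes by \eqref{eq:grad}. Hence $\tilde\ba_i\tilde\ba_i^H$ belongs to $\mathcal T$ and is $B$-orthogonal to $\mathcal T$.

Now write the same matrix as $d\Phi_\A({\bf Y})$ with ${\bf Y}\in\cA_V$. By \eqref{eq:hess}, $\V_j^H\M\by_j={\bf 0}$ for all $j$. By \eqref{eq:ker}, $\by_j\in\F\ba_j$, so
\[
\tilde\ba_i\tilde\ba_i^H=\sum_j\lambda_j\ba_j\ba_j^H,\qquad\lambda_j\in\mathbb R .
\]
The left-hand side has rank one and $\A$ is nonsingular, so exactly one $\lambda_j$ is nonzero. Since $\tilde\A$ is also nonsingular, there is a permutation $\pi$ with $\ba_j\in\tilde V_{\pi(j)}$ for all $j$.

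For each $\pi$, these conditions define a linear subspace of $\cA_V$. Finitely many such subspaces cover a set of positive measure, so one of them is all of $\cA_V$. Then $V_j\subseteq\tilde V_{\pi(j)}$ for all $j$. The total dimensions agree, so equality holds. This contradicts the assumption on $\tilde V$.\done

Consider the tuples $(\tilde V,\A^1,\dots,\A^T)$ in which $\tilde V$ is not a rearrangement of $V$ and all $\A^t\in\mathcal B(\tilde V)$. By Lemma~\ref{lem:blind}, they form a semialgebraic set of dimension at most $\dim\cG+T(\dim\cA_V-1)$. If $T>\dim\cG=\beta\sum_im_ic_i$, its projection to $(\cA_V)^T$ is null. This proves (a).

\subsection*{Part (b)}
Let $\Delta_j\le0$ for some $j\ge2$, and fix $V$. If $d\Phi$ is nowhere injective modulo phases, a.e.\ $\A^1$ lies on a fiber of positive dimension, as in Appendix~B. This gives false solutions.

Otherwise $\Delta_j=0$, and hence $c_j\ge1$. For a.e.\ $\A^1,\dots,\A^T$, the map \eqref{eq:psi} is a local diffeomorphism at each point $(V,\ba_1^t,\dots,\ba_j^t)$. Replace $V_j$ by a nearby subspace that does not contain $\ba_j^1$. The $T$ local inverses give matrices $\tilde\A^t$ close to $\A^t$ that fit the new spaces and have the same covariances. The vector $\tilde\ba_j^1$ is close to $\ba_j^1$ but not parallel to it, so \eqref{eq:true} fails.\done

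\section*{Appendix E: Proof of Proposition~\ref{prop:blocks}}
Let $\Theta$ map a mixture, taken modulo phases, to $(\C^1,\dots,\C^T)$. The dimension of its domain minus that of $\cH^T$ is
\[
\beta\bigl(dm(d-m)-T\Delta_d\bigr),\qquad\Delta_d=d(d+1-2m)/2 .
\]

\subsection*{Part (a)}
For $T<T^*$ this difference is positive. By the constant rank theorem, a.e.\ mixture lies on a fiber of positive dimension. If $T\ge m$, the mixing vectors span the motion spaces near a.e.\ mixture, so distinct nearby points of the fiber have distinct mixing matrices. If $T<m$, every factorization of the covariances fits some $\tilde V$. In both cases there is a continuum of false solutions.

\subsection*{Parts (b) and (c)}
Let $T=T^*$. It suffices to find one mixture at which $d\Theta$ is injective. Indeed, it is then injective a.e., and the remaining points have an image of dimension smaller than that of the domain. The fiber through a.e.\ mixture avoids these points. It is thus discrete and semialgebraic, and hence finite. This proves (b).

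In particular, only finitely many $\tilde V$ fit the first $T^*$ blocks. By Lemma~\ref{lem:blind}, a.e.\ further block excludes all of them that are not rearrangements of $V$. The remark after \eqref{eq:ker} then gives (c).

{\em Step 1: linearization.} A velocity $\dot\A^t$ leaves $\C^t$ unchanged if and only if $\dot\A^t=\A^t\K^t$ with $\K^t$ skew-Hermitian. Modulo phases, $\K^t$ has zero diagonal. Write $\ba_i^t=\V_i\by_i^t$, and let ${\bf F}_i$ be the velocity of $\V_i$, with columns in $V_i^\perp$. Then $d\Theta$ is injective if and only if
\begin{equation}\label{eq:lin}
\A^t\K^t\be_i-{\bf F}_i\by_i^t\in V_i\qquad\text{for all }i,t
\end{equation}
forces all $\K^t$ and ${\bf F}_i$ to vanish.

Take $V_i=\F\be_i\oplus U_i$ with the basis $\V_i=[\be_i,\varepsilon{\bf U}_i]$. Take real $\by_i^t$ with positive first entries $\sigma_i^t$. As $\varepsilon\to0$, the spaces $V_i$ stay fixed and $\A^t$ tends to $\boldsymbol\Sigma^t={\rm diag}(\sigma_1^t,\dots,\sigma_d^t)$. Injectivity is an open condition, so it suffices to treat \eqref{eq:lin} with $\A^t=\boldsymbol\Sigma^t$. Multiply by $\sigma_i^t$ and rename $\boldsymbol\Sigma^t\K^t\boldsymbol\Sigma^t$ as $\K^t$. This gives
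\begin{equation}\label{eq:limit}
\K^t\be_i-{\bf F}_i{\bf g}_i^t\in V_i,\qquad{\bf g}_i^t=\sigma_i^t\by_i^t .
\end{equation}
The vectors ${\bf g}_i^t$ range over an open subset of $\mathbb R^m$. We may thus take the row spaces $G_i\subseteq\F^T$ of $[{\bf g}_i^1,\dots,{\bf g}_i^T]$ to be generic among the $m$-dimensional spaces with real bases. If all $\K^t$ vanish, so do all ${\bf F}_i$.

{\em Step 2: choice of the motion spaces.} Put $h=\lfloor d/2\rfloor$, $\nu=h-m+1\ge1$, and $O_i=\{i+1,\dots,i+h\}$ modulo $d$. Let $U_i$ be supported on $O_i$, where it consists of the values of the polynomials of degree less than $m-1$ at $h$ distinct real points. Then $\dim U_i=m-1$, and a vector of $U_i$ with $m-1$ zeros in $O_i$ vanishes.

Call $j\in O_i$ a {\em leaf} of $i$ if $i\notin O_j$. For odd $d$, all elements of $O_i$ are leaves. For even $d$, the only exception is $i'=i+h$. Let ${\bf k}_{ji}=(K_{ji}^t)_t\in\F^T$. System \eqref{eq:limit} implies:
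\begin{enumerate}
\item[(E1)] ${\bf k}_{ji}\in G_j$ for each leaf $j$ of $i$;
\item[(E2)] $({\bf k}_{ji}\bmod G_i)_{j\in O_i}\in U_i\otimes(\F^T/G_i)$.
\end{enumerate}
Here (E2) is read from column $i$. Condition (E1) is read from entry $i$ of column $j$, using ${\bf k}_{ji}=-{\bf k}_{ij}^*$ and the real basis of $G_j$.

For odd $d$, regard (E1)--(E2) for one $i$ as a linear system in the ${\bf k}_{ji}$, $j\in O_i$. For even $d$, take the systems for $i$ and $i'$ together, with ${\bf k}_{ii'}=-{\bf k}_{i'i}^*$. Every pair of sources occurs in one of these systems. So it suffices to show that each system has only the zero solution for generic $G_1,\dots,G_d$.

This is a rank condition. For each system separately, we may therefore choose the spaces $G_j$ as we like. Let $G_j$ be the coordinate subspace on a set $J_j$ of $m$ blocks. Then (E1) says that $K^t_{ji}=0$ for $t\notin J_j$. Condition (E2) says that
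\[
\boldsymbol\kappa_i^t=(K^t_{ji})_{j\in O_i}\in U_i\qquad\text{for }t\notin J_i .
\]
Note that \eqref{eq:Tstar} gives $T\ge2m$.

{\em Step 3: odd $d$.} Here \eqref{eq:Tstar} gives $\nu(T-m)\ge hm$. Fix $J_i$ and list the other $T-m$ blocks cyclically. Give each of the $h$ leaves the next $m$ blocks of the list. Each block is used at most $\nu$ times.

For $t\in J_i$, (E1) gives $\boldsymbol\kappa_i^t={\bf 0}$. For $t\notin J_i$, the vector $\boldsymbol\kappa_i^t\in U_i$ has at least $h-\nu=m-1$ zeros, so it vanishes too.

{\em Step 4: even $d$.} Here \eqref{eq:Tstar} gives $(2\nu-1)(T-m)\ge(2h-1)m$. By integrality,
\begin{equation}\label{eq:cap}
(\nu-1)(T-m)+\lfloor(T-2m)/2\rfloor\ge(h-1)m .
\end{equation}
Partition the blocks into $J_i$, $J_{i'}$ and two sets $S,S'$, each of size at least $\lfloor(T-2m)/2\rfloor$. List the blocks outside $J_i$ cyclically, starting with $S$. Give each of the $h-1$ leaves of $i$ the next $m$ blocks. By \eqref{eq:cap}, a block of $S$ is used at most $\nu$ times, and a block of $S'\cup J_{i'}$ at most $\nu-1$ times. The leaves of $i'$ are the remaining $h-1$ sources. Treat them in the same way, with $J_{i'}$ and $S'$ in place of $J_i$ and $S$.

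For $t\in S'\cup J_{i'}$, the vector $\boldsymbol\kappa_i^t\in U_i$ has at least $(h-1)-(\nu-1)=m-1$ zeros, so it vanishes. Likewise, $\boldsymbol\kappa_{i'}^t={\bf 0}$ for $t\in S\cup J_i$. Together, these give $K^t_{i'i}=0$ for every $t$.

For $t\in S$, this entry and the unused leaves supply at least $1+(h-1-\nu)=m-1$ zeros, so $\boldsymbol\kappa_i^t={\bf 0}$. For $t\in J_i$, the leaf entries vanish by (E1). Hence $\boldsymbol\kappa_i^t={\bf 0}$ for all $t$, and the same holds for $i'$ by symmetry.\done

\end{document}
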